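\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Gradient descent from the identity, with a label warm-up,\\
learns nonlinear monotone maps by deep residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear residual networks $h=h_L\circ\cdots\circ h_1$ on $\R^d$,
initialized at the identity and trained end to end on the population
quadratic loss. We show that, if the labels are moved slowly from the inputs
to their true values, then gradient descent with weight decay learns every
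Lipschitz monotone map, under every bounded distribution, in a number of steps
that does not depend on the depth. The target may be far from the identity,
and the hidden states have the same dimension as the input. If each layer is
also projected onto a slowly growing neighborhood of the identity, the numbers
of steps and samples, and the depth required, are polynomial in $1/\epsilon$,
the Lipschitz constant of the target, and the norm needed in a single block.
These results follow from a general theorem: gradient descent keeps up with
any slowly moving target whose velocity can be approximated by one block, even
when the objective has bad local minima. The argument also covers noisy
gradient descent on infinitely wide blocks in which all weights are trained.
Monotonicity can be weakened to the condition that the angle between
$f(x)-f(x')$ and $x-x'$ is bounded away from $\pi$. When that angle is
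allowed to equal $\pi$, learning can fail.
\end{abstract}

\section{Introduction}

A residual network \cite{He} builds a function out of many small changes to
the identity. Hardt and Ma \cite{HM} proved that well-conditioned matrices
with positive determinant can be built this way, and Bartlett, Evans and Long
\cite{BEL} proved the same for smooth, orientation-preserving bi-Lipschitz
maps. Neither result says that training will find such a representation.

Bartlett, Helmbold and Long \cite{BHL} took up this question for linear
layers. They showed that gradient descent from the identity learns symmetric
positive definite targets, and that a negative eigenvalue defeats a broad
family of regularized algorithms. For asymmetric positive definite targets,
they gave an algorithm that projects and refactors the product of the layers
after every step. They offered the linear case as a guide to networks whose
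layers are nonlinear functions from a Hilbert space, and suggested that
positivity of the composition and balance between the layers would matter
there too.

This paper proves a nonlinear theorem of that kind. The nonlinear counterpart
of a positive semidefinite matrix is a \emph{monotone} map, one for which
$(f(x)-f(x'))\cdot(x-x')\ge0$. Gradients of convex functions, and hence
optimal transport maps for the quadratic cost, are examples. Our algorithms
train on the labels $(1-\tau)X+\tau Y$, with $\tau$ slowly increasing. Up to a
constant, the resulting loss is
\[
\frac\tau2\,\E|h(X)-Y|^2+\frac{1-\tau}2\,\E|h(X)-X|^2 ,
\]
so this warm-up is a fading penalty that pulls the whole composition toward
the identity. It uses nothing but the examples $(X,Y)$.

We first treat an arbitrary moving target, or \emph{curriculum}, that starts
at the identity and is carried along by vector fields that one block can
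approximate. We show that a step-and-project algorithm with weight decay
follows every such curriculum in a polynomial number of steps
(Section~\ref{s:curriculum}). Beyond norm and Lipschitz bounds on the blocks
and the curriculum, this number does not depend on the dimension, the depth or
the input distribution.

We then show that the warm-up is such a curriculum for every Lipschitz
monotone target, and more generally for every Lipschitz target that stays away
from reversing a direction (Section~\ref{s:monotone}). One network of finite
width and one schedule serve for all targets with given constants and for all
distributions. The projection is needed only for efficiency, and the hidden
units of the blocks may be trained as well (Section~\ref{s:other}). A target
that does reverse a direction can cause failure, as a negative eigenvalue does
in the linear case (Section~\ref{s:failure}).

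{\bf Related work.}
Later work on linear layers includes \cite{ACGH,WWM,ZLG}. For nonlinear
layers, the closest result is that of Barboni, Peyr\'e and Vialard
\cite{BPV1}, who use the Hilbert space model of Section~\ref{s:curriculum}.
They prove linear convergence on a finite sample when the initial loss is
below a threshold that depends on the number and separation of the points.
They meet this condition for general labels by rescaling or by embedding in a
higher dimension. The results of \cite{BPV2,CRX,MWSB} also concern finite
samples and rest on local Polyak--\L ojasiewicz inequalities. For mean-field
blocks, there are results on the landscape \cite{LMLLY}, on convergence under
strong regularization \cite{JSS}, and on generic local
Polyak--\L ojasiewicz inequalities under weak regularization \cite{DD}.
See \cite{CCM} for recent work on large-scale limits of the dynamics, and
\cite{TGHSS} for a different approach to noisy training of deep networks. We
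know of no earlier polynomial bound on the population loss for nonlinear
residual networks of state dimension $d$ with targets far from the identity.

Several ingredients are borrowed. Continuation methods are used in control
\cite{Sus} and in learning \cite{BLCW,KKPJ}, and have been analyzed under an
assumed local Polyak--\L ojasiewicz inequality \cite{GZTDH}. Growing the time
horizon of a neural ODE was proposed in \cite{EGPZ}. Conservation of the
Hamiltonian along extremals is classical in optimal control; for that view of
residual networks, see \cite{LCTE,Owh,JK}. Our estimate for the warm-up is a
form of Minty's parameterization of monotone maps \cite{Min}. Rectified flow
\cite{LGL} uses the same straight paths, but regresses directly on their
velocities. Here only the output of the network is supervised, and its hidden
states need not follow those paths.

Our proof does not track a particular minimum. It bounds the rate at which the
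value of the regularized objective can rise as the target moves. Near a
stationary point, weight decay forces the Hamiltonian, which measures what a
layer can gain from its block, to be nearly the same in all layers. This is
the nonlinear form of balance. It implies that amplifying the existing blocks
slightly is as useful as appending the best possible new block, and the
velocity of the target is one block that could be appended. Away from
stationary points, the gradient step pays for the error in this comparison.

Our bounds are polynomial in $1/\epsilon$, where those of \cite{BHL} are
logarithmic, and the depth must grow as $\epsilon$ shrinks. We count a convex
projection as one step. We leave open whether monotone targets can be learned
with no warm-up.

\section{Preliminaries}

\subsection{Setting}

We write $|\cdot|$ for the Euclidean norm. Examples $(X,Y)$ are drawn from a
distribution $P$ on $\R^d\times\R^d$ with $|X|,|Y|\le1$. The target is
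$f(x)=\E[Y\mid X=x]$, defined on a subset $\cX$ of the unit ball that contains
$X$ almost surely. With $\|g\|_P^2=\E|g(X)|^2$, the excess loss of $h$ is
$\frac12\|h-f\|_P^2$.

Let $\Omega\subseteq\R^d$ be an open convex set containing the closed unit
ball. Let $V$ be the space of $C^2$ maps $u:\Omega\to\R^d$ for which
\[
\|u\|=\sup_{z\in\Omega}\max\{|u(z)|,\ \|Du(z)\|_{\rm op},\ \|D^2u(z)\|_{\rm op}\}
\]
is finite, and let $\|\cdot\|_*$ be the norm of its dual $V^*$. The network
with \emph{blocks} $v=(v_1,\dots,v_L)$ and \emph{gain} $s\in[0,1]$ computes
$h_{s,v}(x)=z_L$, where
\[
z_0=x,\qquad z_i=z_{i-1}+\frac sL\,v_i(z_{i-1}).
\]
For $\kappa\ge1$, we call $v$ \emph{$\kappa$-stable} if
$\frac1L\sum_i\Lip(v_i)\le\ln\kappa$. In that case every product of
consecutive layer Jacobians has norm at most $\kappa$.

Throughout, $\lambda\in(0,1]$ is the weight of the penalty, and $B\ge1$.

\begin{definition}\label{d:class}
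A \emph{block class} is a convex set $\cC$ of parameters, together with an
affine map from $\cC$ to $V$ and a penalty $r:\cC\to[0,\infty)$. We use the
same symbol for a parameter and its image, and require the following.
\begin{itemize}
\item[(i)] $\|u\|\le B$ for all $u\in\cC$. Some parameter, written $0$, has no
penalty and computes the zero map.
\item[(ii)] The states $z_i$ lie in $\Omega$ for all $v\in\cC^L$, $s\in[0,1]$
and $|x|\le1$.
\item[(iii)] For every $g\in V^*$, the \emph{Hamiltonian}
$H(g)=\max_{u\in\cC}\,[g(u)-\lambda r(u)]$ is attained at some $w(g)$, and
\begin{equation}\label{e:growth}
H(g)-g(u)+\lambda r(u)\ge\frac\lambda2\|u-w(g)\|^2\qquad\text{for all }u\in\cC .
\end{equation}
\end{itemize}
\end{definition}

\begin{definition}\label{d:curriculum}
A \emph{curriculum} is a family of measurable maps $f_s:\cX\to\Omega$,
$s\in[0,1]$, with $f_0(x)=x$. A block class
\emph{$(\Lambda,\alpha,R)$-realizes} it if $s\mapsto f_s(x)$ is
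$\Lambda$-Lipschitz for every $x$ and, for almost every $s$, there is
$\xi_s\in\cC$ with
\[
\Lip(\xi_s)\le\Lambda,\qquad
\|\partial_sf_s-\xi_s\circ f_s\|_P\le\alpha,\qquad r(\xi_s)\le R .
\]
We always take $1\le\Lambda\le B$ and $R\ge\Lambda^2$.
\end{definition}

By Fubini's theorem, for almost every $s$ the derivative $\partial_sf_s(X)$
exists almost surely. The fields $\xi_s$ are not known to the algorithms.

\subsection{Tools and background}

Fix a target $y:\cX\to\Omega$ with $|y(x)-x|\le B$, and let
$\ell(s,v,y)=\frac12\|h_{s,v}-y\|_P^2$. On input $X$, backpropagation computes
\[
p_L=y(X)-z_L,\qquad p_{i-1}=\Big(I+\frac sL Dv_i(z_{i-1})\Big)^{\!\top}p_i .
\]
Define $g_i\in V^*$ by $g_i(u)=\E[p_i\cdot u(z_{i-1})]$. By the chain rule,
the derivative of $\ell$ with respect to $v_i$ is $-\frac sLg_i$, and its
derivative with respect to the gain is $-\frac1L\sum_ig_i(v_i)$. If
$v\in\cC^L$ is $\kappa$-stable, then
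\begin{equation}\label{e:p}
|p_i|\le\kappa|p_L|\le2B\kappa .
\end{equation}
The following smoothness bound is proved in Appendix~\ref{a:smooth}.

\begin{lemma}\label{l:smooth}
Let $\beta=8B^2\kappa^3$, and let $v,v'\in\cC^L$ be $\kappa$-stable. Let $g_i$
and $g_i'$ be computed from $(s,v,y)$ and $(s',v',y')$. If
$\frac1L\sum_i\|sv_i-s'v_i'\|\le\Delta$ and $\sup|y-y'|\le\Delta$, then
$\|g_i-g_i'\|_*\le\beta\Delta$ for all $i$. Consequently,
\begin{equation}\label{e:smooth}
\ell(s,v',y)\le\ell(s,v,y)-\frac sL\sum_i\Big(g_i(v_i'-v_i)-\frac\beta2\|v_i'-v_i\|^2\Big).
\end{equation}
\end{lemma}

The definition of $H$ gives
\begin{equation}\label{e:H}
(g-g')(w(g'))\le H(g)-H(g')\le(g-g')(w(g)),
\end{equation}
so $H$ is $B$-Lipschitz. Adding \eqref{e:growth} for $(g,w(g'))$ and for
$(g',w(g))$ gives $\lambda\|w(g)-w(g')\|^2\le(g-g')(w(g)-w(g'))$, and hence
\begin{equation}\label{e:w}
\|w(g)-w(g')\|\le\|g-g'\|_*/\lambda .
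\end{equation}
We measure distance from stationarity by the nonnegative \emph{gaps}
\[
\Gamma_i=H(g_i)-g_i(v_i)+\lambda r(v_i),\qquad\Gamma=\frac1L\sum_i\Gamma_i .
\]

\section{Targets reached by a curriculum}\label{s:curriculum}

\subsection{Procedure and upper bound}\label{s:procedure}

Let $\cH\subseteq V$ be a Hilbert space whose norm is scaled so that
$\|u\|\le\|u\|_\cH$. For example, $\cH$ may consist of the one-hidden-layer
networks on a fixed set of smooth hidden units, normed by their output
weights. Let $\cC\subseteq\cH$ be a closed convex set that contains $0$ and
satisfies Definition~\ref{d:class}(ii), and suppose that
\[
\|u\|_\cH\le B\quad\text{and}\quad\Lip(u)\le\ln\kappa\qquad\text{for all }u\in\cC .
\]
With $r(u)=\frac12\|u\|_\cH^2$, strong convexity gives \eqref{e:growth}, so
$\cC$ is a block class. Let $G_i\in\cH$ represent $g_i$ on $\cH$, and let
$\Pi$ be the projection of $\cH$ onto $\cC$.

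The \emph{step-and-project procedure} starts from $v^{(0)}=0$, so that every
layer is the identity. Let $s_t=\sqrt\lambda+(1-\sqrt\lambda)t/T$. For
$t=1,\dots,T$, it does the following.
\begin{itemize}
\item {\bf Backpropagate.} Compute $G_1,\dots,G_L$ at $v^{(t-1)}$, with gain
$s_t$ and target $f_{s_t}$.
\item {\bf Step and project.} Set
$v_i^{(t)}=\Pi\big((1-\eta\lambda)v_i^{(t-1)}+\eta G_i\big)$ for every $i$.
\end{itemize}
Its output is $h=h_{1,v^{(T)}}$. Step $t$ is a projected gradient step, of
size $\eta L/s_t$, on $F_{s_t}$, where
\[
F_s(v)=\ell(s,v,f_s)+\frac{\lambda s}L\sum_ir(v_i).
\]
The stochastic version replaces $G_i$ by the average $\hat G_i$ of the
corresponding gradients on $n$ fresh examples $(X,Y_s)$. Here $s=s_t$, and we
assume that $\E[Y_s\mid X]=f_s(X)$ and $|Y_s-X|\le B$.

\begin{theorem}\label{t:curriculum}
Suppose that $\cC$ $(\Lambda,\alpha,B^2)$-realizes the curriculum $(f_s)$, and
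that
\begin{equation}\label{e:params}
\eta=\frac1{32B^2\kappa^3},\qquad L\ge\frac{4B^3\kappa^2}\lambda,\qquad
T\ge\frac{5120B^6\kappa^5}{\lambda^{5/2}} .
\end{equation}
Then the output of the step-and-project procedure satisfies
\[
\|h-f_1\|_P^2\le e^{2\Lambda+3}\,(\alpha^2+6\lambda B^2).
\]
For the stochastic version with $n\ge T/\lambda$, the same bound holds in
expectation.
\end{theorem}

The hypotheses allow bad local minima. Identify $\R^2$ with $\mathbb C$, and
take $|X|=1$, $f_s(x)=x$, and blocks $v_j(z)=\sqrt{-1}\,a_jz$ with
$|a_j|\le3\pi/2$, on a large disc $\Omega$. At gain $1$ and
$a_1=\dots=a_L=3\pi/2$, we have $\ell\to1$ and
$L\,\partial\ell/\partial a_j\to-1$ as $L\to\infty$. For large $L$ and small
$\lambda$, this point is a strict local minimum of $F_1$ on $\cC^L$.

\subsection{Proof of Theorem~\ref{t:curriculum}}

Lemmas~\ref{l:balance}--\ref{l:track} hold for every block class, provided
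that $L\ge4B^3\kappa^2/\lambda$, which we assume. For $0\le i\le L$, define
$m_i\in V^*$ by
\[
m_i(u)=\E[p_i\cdot u(z_i)] .
\]
This is the rate at which the loss falls if a small multiple of $u$ is
inserted as a new block after layer $i$. The first lemma says that, when the
gap is small, every layer has nearly the same Hamiltonian as a new block at
the output.

\begin{lemma}\label{l:balance}
Let $v\in\cC^L$ be $\kappa$-stable, and let $\rho=\|h_{s,v}-y\|_P$. For every
$j$,
\[
|H(m_L)-H(g_j)|\le\rho^2+\frac\lambda4+\frac{8B^2\kappa^2}\lambda\,\Gamma .
\]
\end{lemma}

\begin{proof}
The forward and backward recursions give
\begin{align*}
(m_i-g_i)(u)&=\E\big[p_i\cdot(u(z_i)-u(z_{i-1}))\big],\\
(m_{i-1}-g_i)(u)&=\frac sL\,\E\big[p_i\cdot Dv_i(z_{i-1})\,u(z_{i-1})\big].
\end{align*}
Since $\E|p_i|\le\kappa\rho$ and $|z_i-z_{i-1}|\le B/L$, both functionals have
norm at most $b=B\kappa\rho/L$. At $u=v_i$ they agree to first order:
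\[
(m_i-m_{i-1})(v_i)=\E\Big[p_i\cdot\big(v_i(z_i)-v_i(z_{i-1})-Dv_i(z_{i-1})(z_i-z_{i-1})\big)\Big],
\]
which is at most $B^3\kappa\rho/(2L^2)$ in absolute value.

Let $\delta_i=\|v_i-w(g_i)\|$. By \eqref{e:w}, both $w(m_i)$ and $w(m_{i-1})$
are within $\delta_i+b/\lambda$ of $v_i$. So \eqref{e:H} gives
\[
|H(m_i)-H(m_{i-1})|\le\frac{B^3\kappa\rho}{2L^2}+2b\Big(\delta_i+\frac b\lambda\Big).
\]
Sum over $i>j$, and add $|H(m_j)-H(g_j)|\le Bb$. With
$\delta=\frac1L\sum_i\delta_i$, we get
\[
|H(m_L)-H(g_j)|\le\frac{2B^3\kappa\rho}L+2B\kappa\rho\,\delta+\frac{2B^2\kappa^2\rho^2}{\lambda L}.
\]
By the assumption on $L$, the first term is at most
$\lambda\rho/2\le\rho^2/4+\lambda/4$, and the third is at most $\rho^2/2$. The
second is at most $\rho^2/4+4B^2\kappa^2\delta^2$. Finally,
$\delta^2\le\frac1L\sum_i\delta_i^2\le2\Gamma/\lambda$ by \eqref{e:growth}.
\end{proof}

Now suppose that the curriculum is $(\Lambda,\alpha,R)$-realized. Write
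$\Gamma(s,v)$ for the gap with gain $s$ and target $f_s$, and set
\[
c=2\Lambda+3,\qquad A=\frac{\alpha^2}2+\lambda R+\frac\lambda4,\qquad
C=\frac{10B^2\kappa^2}\lambda .
\]

\begin{lemma}\label{l:drift}
If $v\in\cC^L$ is $\kappa$-stable then, for almost every $s$,
\begin{equation}\label{e:drift}
\partial_sF_s(v)\le cF_s(v)+A+C\,\Gamma(s,v).
\end{equation}
\end{lemma}

\begin{proof}
The function $s\mapsto F_s(v)$ is Lipschitz. Differentiating the target, the
gain and the penalty, we get, for almost every $s$,
\begin{equation}\label{e:dF}
\partial_sF_s(v)=\E[p_L\cdot\partial_sf_s]-\frac1L\sum_i\big(g_i(v_i)-\lambda r(v_i)\big)
=\E[p_L\cdot\partial_sf_s]-\frac1L\sum_iH(g_i)+\Gamma .
\end{equation}
Since $|\xi_s(f_s(X))-\xi_s(z_L)|\le\Lambda|p_L|$, we have
\[
\E[p_L\cdot\partial_sf_s]\le m_L(\xi_s)+\Lambda\rho^2+\alpha\rho
\le H(m_L)+\lambda R+\Big(\Lambda+\frac12\Big)\rho^2+\frac{\alpha^2}2 .
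\]
Averaging Lemma~\ref{l:balance} over $j$ now gives
\begin{equation}\label{e:motion}
\E[p_L\cdot\partial_sf_s]\le\frac1L\sum_iH(g_i)+\frac c2\rho^2+A+\frac{8B^2\kappa^2}\lambda\,\Gamma .
\end{equation}
The derivation of \eqref{e:motion} is valid at any gain. When it is
substituted into \eqref{e:dF}, the Hamiltonians cancel, and
$\rho^2/2\le F_s(v)$ completes the proof.
\end{proof}

The next lemma shows that any update whose progress is proportional to the gap
absorbs the last term of \eqref{e:drift}.

\begin{lemma}\label{l:track}
Let $0<\mu\le\lambda/\beta$ and $T\ge80B^4\kappa^2/(\mu\lambda^{3/2})$.
Suppose that $v^{(0)}=0$, that each $v^{(t)}\in\cC^L$ is $\kappa$-stable, and
that, for some $\nu_t\ge0$,
\begin{equation}\label{e:descent}
F_{s_t}(v^{(t)})\le F_{s_t}(v^{(t-1)})-\mu s_t\,\Gamma(s_t,v^{(t-1)})+\nu_t .
\end{equation}
Then, for every $t\le T$,
\[
2F_{s_t}(v^{(t)})\le e^{c}\Big(\alpha^2+4\lambda R+2\sum_{k\le t}\nu_k\Big).
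\]
\end{lemma}

\begin{proof}
Fix $t$, and let $v=v^{(t-1)}$ and $\bar\Gamma=\Gamma(s_t,v)$. Each $\Gamma_i$
is a $2B$-Lipschitz function of $g_i$. For $s\in[s_{t-1},s_t]$,
Lemma~\ref{l:smooth} with $\Delta=B/T$ therefore gives
$\Gamma(s,v)\le\bar\Gamma+2\beta B^2/T$. The assumptions on $\mu$ and $T$
imply that
\[
\frac{2C\beta B^2}T\le\frac\lambda4,\qquad c\le5B\le T,\qquad
\frac{e^{c/T}C}T\le\frac e8\,\mu\sqrt\lambda\le\mu s_t .
\]
By Lemma~\ref{l:drift}, almost everywhere on $[s_{t-1},s_t]$,
\[
\partial_s\big(e^{-cs}F_s(v)\big)\le A+\frac\lambda4+e^{-cs_{t-1}}C\bar\Gamma .
\]
Let $E_t=e^{-cs_t}F_{s_t}(v^{(t)})$. Integrating, and then applying
\eqref{e:descent}, we get
\[
E_t-E_{t-1}\le\frac{A+\lambda/4}T+\nu_t
+e^{-cs_t}\Big(\frac{e^{c/T}C}T-\mu s_t\Big)\bar\Gamma
\le\frac{A+\lambda/4}T+\nu_t .
\]
The initial network is the identity and has no penalty, so
$E_0\le\frac12\Lambda^2s_0^2\le\frac12\lambda R$. Also,
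$A+\lambda/4\le\frac12\alpha^2+\frac32\lambda R$. Summing over the steps
proves the lemma.
\end{proof}

It remains to verify \eqref{e:descent} for the update of
Section~\ref{s:procedure}.

\begin{lemma}\label{l:step}
Let $\eta=1/(4\beta)$, $v\in\cC^L$,
$v_i^+=\Pi((1-\eta\lambda)v_i+\eta\hat G_i)$ and
$\sigma_i=\|\hat G_i-G_i\|_\cH$. If $v$ and $v^+$ are $\kappa$-stable then,
for any gain $s$ and target $y$, replacing $v$ by $v^+$ decreases
$\ell(s,v,y)+\frac{\lambda s}L\sum_ir(v_i)$ by at least
\[
\frac{\eta\lambda s}2\,\Gamma-\frac{3\eta}{2L}\sum_i\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
Let $d_i=v_i^+-v_i$. By \eqref{e:smooth} and $\beta+\lambda\le1/(2\eta)$, the
decrease is at least $\frac sL\sum_iD_i$, where
\[
D_i=\langle G_i-\lambda v_i,d_i\rangle-\frac1{4\eta}\|d_i\|_\cH^2 .
\]
The point $v_i^+$ maximizes
$q(u)=\langle\hat G_i-\lambda v_i,u-v_i\rangle-\frac1{2\eta}\|u-v_i\|_\cH^2$
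over $\cC$. Since
$\sigma_i\|d_i\|_\cH\le\eta\sigma_i^2+\frac1{4\eta}\|d_i\|_\cH^2$, we have
$D_i\ge q(v_i^+)-\eta\sigma_i^2$.

Let $a=w(g_i)-v_i$, so that
$\Gamma_i=\langle G_i-\lambda v_i,a\rangle-\frac\lambda2\|a\|_\cH^2$. The
point $v_i+\frac{\eta\lambda}2a$ lies in $\cC$, so
\[
q(v_i^+)\ge q\Big(v_i+\frac{\eta\lambda}2a\Big)
\ge\frac{\eta\lambda}2\Big(\Gamma_i+\frac\lambda4\|a\|_\cH^2-\sigma_i\|a\|_\cH\Big)
\ge\frac{\eta\lambda}2\,\Gamma_i-\frac\eta2\sigma_i^2 .
\]
Summing over $i$ and using $s\le1$ proves the lemma.
\end{proof}

In Theorem~\ref{t:curriculum}, every member of $\cC^L$ is $\kappa$-stable. So
\eqref{e:descent} holds with $\mu=\eta\lambda/2$ and
$\nu_t=\frac{3\eta}{2L}\sum_i\sigma_i^2$, and \eqref{e:params} gives the
conditions of Lemma~\ref{l:track}. With exact gradients, $\nu_t=0$. In the
stochastic version, the gradient on one example is affine in its label, and
hence unbiased. Its norm is at most $2B\kappa$, as in \eqref{e:p}. Thus
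$\E\sigma_i^2\le4B^2\kappa^2/n$, and
$\E\sum_t\nu_t\le6\eta B^2\kappa^2T/n\le\lambda$. Since
$\|h-f_1\|_P^2\le2F_1(v^{(T)})$, Lemma~\ref{l:track} with $R=B^2$ proves the
theorem. \qed

\section{Monotone targets}\label{s:monotone}

Theorem~\ref{t:curriculum} needs labels for the intermediate targets. In this
section we make them from $(X,Y)$.

\begin{definition}
For $\omega\in(0,1]$, a map $f$ is \emph{$\omega$-nonreversing} if, for all
$x,x'$ in its domain,
\[
(f(x)-f(x'))\cdot(x-x')\ge-(1-\omega^2)\,|f(x)-f(x')|\,|x-x'| .
\]
\end{definition}

Monotone maps are the case $\omega=1$; they need not be injective. By
compactness, an invertible matrix is $\omega$-nonreversing for some $\omega$
exactly when it has no negative real eigenvalue.

\subsection{Procedure and upper bound}

Given $M\ge1$ and $\omega,\epsilon\in(0,1]$, let
\[
Q=\Big(\frac{5M}\epsilon\Big)^{1/\omega},\qquad
\Lambda=\frac3\omega\ln\Big(1+\frac{4M}{\sqrt\epsilon}\Big),\qquad
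\alpha=e^{-\Lambda-4}\sqrt\epsilon .
\]
Then $e^\Lambda\le Q^3$ and $1/\alpha\le e^4Q^4$. The \emph{warm-up labels}
and their conditional means are
\[
Y_s=\frac{X+o_sY}{1+o_s},\qquad f_s(x)=\frac{x+o_sf(x)}{1+o_s},\qquad
\text{where}\quad o_s=\frac{e^{\omega\Lambda s/3}-1}M .
\]
We run the stochastic step-and-project procedure on these labels, with
$\kappa=e^\Lambda$ and $\lambda=\alpha^2/B^2$. Every layer then stays within
Lipschitz distance $\Lambda/L$ of the identity.

\begin{theorem}\label{t:monotone}
Let $f$ be $M$-Lipschitz and $\omega$-nonreversing. In each case below there
are $L_0$, $T$ and $n$, bounded as stated, such that the expected excess loss
is at most $\epsilon$ at every depth $L\ge L_0$.
\begin{itemize}
\item[(a)] For any class $\cC$ that $(\Lambda,\alpha,B^2)$-realizes $(f_s)$,
the bound is $\poly(B,Q)$.
\item[(b)] If $f$ is a linear map with these two properties on $\R^d$, and the
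blocks are the matrices of operator norm at most $\Lambda$, the bound is
$\poly(d,Q)$.
\item[(c)] There is a class of one-hidden-layer blocks with $(dQ)^{O(d)}$
cosine units, depending only on $d,M,\omega,\epsilon$, for which the bound is
$(dQ)^{O(d)}$, with no further assumption on $f$ or $P$.
\end{itemize}
\end{theorem}

An exponent proportional to $d$ is unavoidable in (c). For any real function
$g$ on $\R^{d-1}$, the map $(x,0)\mapsto(x,g(x))$ is monotone on its domain.
So (c) includes general Lipschitz regression, which needs
$\epsilon^{-\Omega(d)}$ samples as $\epsilon\to0$ \cite{Sto}.

\subsection{Proof of Theorem~\ref{t:monotone}}

The point of the next lemma is that $\Lambda$ is only logarithmic in
$M/\epsilon$.

\begin{lemma}\label{l:velocity}
For every $s$, there is a $\Lambda$-Lipschitz map $\zeta_s:\R^d\to\R^d$ with
$|\zeta_s|\le\Lambda$ and $\partial_sf_s=\zeta_s\circ f_s$ on $\cX$. Also,
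$|f_1-f|\le\sqrt\epsilon/2$.
\end{lemma}

\begin{proof}
Write $o=o_s$. Then
\[
\partial_sf_s(x)=\frac{\omega\Lambda}3\cdot\frac{o+1/M}{(1+o)^2}\,(f(x)-x),
\]
which has norm at most $\Lambda$. Take $x\ne x'$ in $\cX$, and let $a=x-x'$,
$b=f(x)-f(x')$ and $m=|b|/|a|\le M$. Because $f$ is $\omega$-nonreversing,
\[
|a+ob|^2\ge|a|^2\big(1+o^2m^2-2(1-\omega^2)om\big)\ge\omega^2|a|^2(1+o^2m^2).
\]
In particular, $f_s$ is injective. Moreover,
\[
(o+1/M)(1+m)\le o+om+2\le(o+\sqrt5)\sqrt{1+o^2m^2}\le3(1+o)\sqrt{1+o^2m^2}.
\]
Combining these with $|b-a|\le(1+m)|a|$ gives
\begin{equation}\label{e:lip}
\frac{|\partial_sf_s(x)-\partial_sf_s(x')|}{|f_s(x)-f_s(x')|}
\le\frac\Lambda3\cdot\frac{(o+1/M)(1+m)}{(1+o)\sqrt{1+o^2m^2}}\le\Lambda .
\end{equation}
By Kirszbraun's theorem, $\partial_sf_s\circ f_s^{-1}$ has a
$\Lambda$-Lipschitz extension to $\R^d$. Composing it with the projection onto
the ball of radius $\Lambda$ gives $\zeta_s$. Finally, $o_1=4/\sqrt\epsilon$,
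so $|f_1-f|\le2/(1+o_1)\le\sqrt\epsilon/2$.
\end{proof}

The following approximation lemma is proved in Appendix~\ref{a:approx}.

\begin{lemma}\label{l:cosine}
Let $N=\lceil\pi^2d\Lambda^2/\alpha^2\rceil$. Let $\cH_N$ be the space of
$\R^d$-valued trigonometric polynomials on $\Omega=\R^d$ with frequencies in
$\{k\in\mathbb Z^d:\|k\|_\infty<N\}$. Give it the norm $dN^2(2N)^{d/2}$ times
the root mean square over a period. Then $\|u\|\le\|u\|_{\cH_N}$. For every
$\Lambda$-Lipschitz $\zeta:\R^d\to\R^d$ with $|\zeta|\le\Lambda$, there is a
$\Lambda$-Lipschitz $\xi\in\cH_N$ with $|\xi|\le\Lambda$ such that
$|\xi-\zeta|\le\alpha$ on the unit ball.
\end{lemma}

By Lemma~\ref{l:velocity}, the excess loss satisfies
\begin{equation}\label{e:final}
\tfrac12\|h-f\|_P^2\le\|h-f_1\|_P^2+\epsilon/4 .
\end{equation}
We have $|Y_s-X|\le2\le\Lambda\le B$, so Theorem~\ref{t:curriculum} gives
$\E\|h-f_1\|_P^2\le7e^{2\Lambda+3}\alpha^2\le\epsilon/2$. Its requirements on
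$L$, $T$ and $n$ are polynomial in $B$, $e^\Lambda$ and $1/\alpha$. This
proves (a).

For (b), let $\Omega$ be the open ball of radius $2e^\Lambda$, which contains
all of the states, and let $\|\cdot\|_\cH$ be $2e^\Lambda$ times the Frobenius
norm. We can take $B=2e^\Lambda\Lambda\sqrt d$. The map
$\partial_sf_s\circ f_s^{-1}$ is linear and, by \eqref{e:lip} on $\R^d$, it
lies in $\cC$. So (a) applies.

For (c), let $B=dN^2(2N)^{d/2}\Lambda$ and
$\cC=\{u\in\cH_N:\|u\|_{\cH_N}\le B,\ \Lip(u)\le\Lambda\}$. Each $f_s$ takes
values in the unit ball, so Lemmas~\ref{l:velocity} and~\ref{l:cosine} show
that $\cC$ realizes the curriculum. Since $N\le dQ^{O(1)}$, (a) gives the
stated bound. \qed

\section{Training without projection}\label{s:other}

We now analyze two procedures that never project. Their step counts are still
independent of the depth, but are no longer polynomial.

\subsection{Procedures and upper bounds}

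\emph{Gradient descent with weight decay} uses a Hilbert space $\cH$ as in
Section~\ref{s:procedure}, with $\Omega=\R^d$, and keeps the gain equal to
$1$. It starts from $v^{(0)}=0$ and sets
\[
v_i^{(t)}=(1-\eta\lambda)v_i^{(t-1)}+\eta G_i ,
\]
where $G_i$ is computed exactly for the target $f_{s_t}$. Apart from the
moving labels, this is the nonlinear form of the penalty regularized algorithm
of \cite{BHL}.

\begin{theorem}\label{t:decay}
Suppose that some ball of $\cH$ $(\Lambda,\alpha,R)$-realizes $(f_s)$. Define
\[
K=\sqrt{e^{2\Lambda+3}(\alpha^2/\lambda+4R)},\qquad\kappa=e^{K+1},\qquad
B=\kappa(K+1)/\lambda ,
\]
and let $\eta,L,T$ satisfy \eqref{e:params}. Then gradient descent with weight
decay achieves $\|h-f_1\|_P^2\le e^{2\Lambda+3}(\alpha^2+4\lambda R)$. In
particular, with blocks from $\cH_N$ and the warm-up labels, it learns every
$M$-Lipschitz $\omega$-nonreversing target to excess loss $\epsilon$. The
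number of steps and the least depth depend only on $d,M,\omega,\epsilon$.
\end{theorem}

The second procedure trains all of the weights of infinitely wide blocks. A
\emph{unit} is a smooth map $\theta\mapsto\phi_\theta$ from $\R^D$ to $V$ that
is bounded by $B$, together with its first two derivatives. Let $\gamma$ be
the standard Gaussian on $\R^D$, and assume that $\int\phi_\theta\,d\gamma=0$.
A block is parameterized by the distribution $\pi$ of its units, and computes
$\int\phi_\theta\,d\pi$. Let $\cC=\{\pi:\KL(\pi\|\gamma)<\infty\}$ and
$r(\pi)=B^2\,\KL(\pi\|\gamma)$, and assume Definition~\ref{d:class}(ii).

\emph{Noisy gradient descent} starts every block at $\gamma$, so that every
layer is the identity. At step $t$, with gain $s_t$ and target $f_{s_t}$, each
unit of block $i$ moves to
\begin{equation}\label{e:noisy}
\theta^+=(1-\eta)\theta+\eta\nabla\psi_i(\theta)+\sqrt{2\eta}\,Z,\qquad
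\text{where}\quad\psi_i(\theta)=\frac{g_i(\phi_\theta)}{\lambda B^2}
\end{equation}
and $Z\sim\gamma$ is fresh noise.

\begin{theorem}\label{t:noisy}
Suppose that this class $(\Lambda,\alpha,R)$-realizes $(f_s)$. Let
$\kappa=e^B$ and $S=2\kappa/\lambda$. There are $\eta$ and
$T\le e^{4S}\poly(B,D,S)$ such that, for every $L\ge4B^3\kappa^2/\lambda$,
noisy gradient descent achieves
$\|h-f_1\|_P^2\le e^{2\Lambda+3}(\alpha^2+6\lambda R)$. In particular, with
suitable cosine units and the warm-up labels, it learns every $M$-Lipschitz
$\omega$-nonreversing target to excess loss $\epsilon$. The unit, the number
of steps and the least depth depend only on $d,M,\omega,\epsilon$.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:decay}}

Let $\cC$ be the ball of radius $B$ in $\cH$. It contains every $\xi_s$, since
$\|\xi_s\|_\cH\le\sqrt{2R}\le B$. In this proof,
$F_s(v)=\ell(1,v,f_s)+\frac\lambda L\sum_ir(v_i)$, and gaps are computed at
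gain $1$. We show by induction that
\begin{equation}\label{e:induct}
v^{(t)}\in\cC^L\qquad\text{and}\qquad2F_{s_t}(v^{(t)})\le\lambda K^2 .
\end{equation}
This holds for $t=0$, since $2F_{s_0}(0)\le\lambda R$. Suppose that it holds
up to $t-1$, and let $v=v^{(t-1)}$ and $s\in[s_{t-1},s_t]$.

We have $\frac1L\sum_i\|v_i\|_\cH\le K$, so $v$ is $\kappa$-stable. Also,
$\rho=\|h_{1,v}-f_s\|_P\le K+\Lambda/T\le K+1$, so
$\|G_i\|_\cH\le\kappa\rho\le\lambda B$. It follows that $w(g_i)=G_i/\lambda$,
and that $v_i^{(t)}$, a convex combination of $v_i$ and $G_i/\lambda$, lies in
$\cC$. Each block moves by at most $2\eta\lambda B\le1$, so $v^{(t)}$ is also
$\kappa$-stable. Lemma~\ref{l:step} at gain $1$ now gives \eqref{e:descent}
with $\mu=\eta\lambda/2$ and $\nu_t=0$.

Because $w(g_i)=G_i/\lambda$, we have
$\Gamma_i=\frac\lambda2\|v_i-w(g_i)\|_\cH^2$, and therefore
\[
H(g_i)=\frac\lambda2\|w(g_i)\|_\cH^2\le2\lambda r(v_i)+2\Gamma_i .
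\]
Here $\partial_sF_s(v)=\E[p_L\cdot\partial_sf_s]$. So \eqref{e:motion},
together with $c\ge2$ and $8B^2\kappa^2/\lambda+2\le C$, gives \eqref{e:drift}
on $[s_{t-1},s_t]$.

The bound on $E_t-E_{t-1}$ in the proof of Lemma~\ref{l:track} uses only
\eqref{e:drift}, \eqref{e:descent} and Lemma~\ref{l:smooth} at $v^{(t-1)}$. It
therefore holds for steps $1,\dots,t$, and summing gives
$2F_{s_t}(v^{(t)})\le e^c(\alpha^2+4\lambda R)=\lambda K^2$. This proves
\eqref{e:induct} and the first claim.

For the second claim, use Lemmas~\ref{l:velocity} and~\ref{l:cosine}, with
$R=d^2N^4(2N)^d\Lambda^2$ and $\lambda=\alpha^2/R$, and then apply
\eqref{e:final}. \qed

\subsection{Proof of Theorem~\ref{t:noisy}}

As in analyses of shallow networks \cite{NWS}, we compare each block with a
Gibbs distribution. We use two known facts.

\begin{lemma}\label{l:langevin}
Let $\psi:\R^D\to\R$ be smooth, with $\psi$ and its Hessian bounded by $S$.
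Let $w$ be the probability distribution proportional to $e^\psi\gamma$, and
let $a=e^{-2S}$.
\begin{itemize}
\item[(a)] \textup{(Holley and Stroock \cite{HS}.)} $w$ satisfies the
logarithmic Sobolev inequality
$\KL(\pi\|w)\le\frac1{2a}\int|\nabla\ln\frac{d\pi}{dw}|^2d\pi$.
\item[(b)] \textup{(Vempala and Wibisono \cite[Lemma 3]{VW}.)} Let
$0<\eta\le a/(4(1+S)^2)$. If $\theta\sim\pi$, and $\pi^+$ is the law of
$(1-\eta)\theta+\eta\nabla\psi(\theta)+\sqrt{2\eta}\,Z$, then
\[
\KL(\pi^+\|w)\le e^{-a\eta}\,\KL(\pi\|w)+6\eta^2D(1+S)^2 .
\]
\end{itemize}
\end{lemma}

For $g\in V^*$, let $\psi(\theta)=g(\phi_\theta)/(\lambda B^2)$ and
$w(g)\propto e^\psi\gamma$. Then
\begin{equation}\label{e:gibbs}
g(\pi)-\lambda r(\pi)=\lambda B^2\Big(\ln\int e^\psi d\gamma-\KL(\pi\|w(g))\Big).
\end{equation}
Thus $w(g)$ is the maximizer, and the left side of \eqref{e:growth} is
$\lambda B^2\,\KL(\pi\|w(g))$. The distance in $V$ between two blocks is at
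most $B$ times the $L^1$ distance between their distributions, so Pinsker's
inequality gives \eqref{e:growth}. We therefore have a block class, with
$\gamma$ as its parameter $0$, and all members of $\cC^L$ are $\kappa$-stable.
By \eqref{e:p}, each $\psi_i$ and its first two derivatives are bounded by
$S$.

Take $\eta\le\min\{a/(4(1+S)^2),\lambda/\beta\}$. Unrolling \eqref{e:noisy}
expresses $\theta$, at every step, as the sum of a centered Gaussian with
covariance at most $2I$ and a vector of norm at most $S$. So the drift
$b=\nabla\psi_i(\theta)-\theta$ satisfies $\E|b|^2\le4D+8S^2$. By Taylor's
theorem and $\E Z=0$,
\[
\|v_i^+-v_i\|=\|\E[\phi_{\theta^+}-\phi_\theta]\|
\le B\eta\,\E|b|+\frac B2\big(\eta^2\,\E|b|^2+2\eta D\big)\le\eta\,\poly(B,D,S).
\]
By \eqref{e:gibbs} and Lemma~\ref{l:langevin},
\[
g_i(v_i^+-v_i)-\lambda\big(r(v_i^+)-r(v_i)\big)
\ge(1-e^{-a\eta})\,\Gamma_i-6\lambda B^2\eta^2D(1+S)^2 .
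\]
Combining these two bounds with \eqref{e:smooth} gives \eqref{e:descent}, with
$\mu=a\eta/2$ and $\nu_t\le\eta^2\poly(B,D,S)$.

Let $T=\lceil80B^4\kappa^2/(\mu\lambda^{3/2})\rceil$. Since
$\kappa,1/\lambda\le S$, we get $\sum_t\nu_t\le(\eta/a)\,\poly(B,D,S)$. This
is at most $\lambda$ if $\eta$ is $a$ divided by a large enough polynomial,
and then $T\le a^{-2}\poly(B,D,S)$. Lemma~\ref{l:track} proves the first
claim.

The second claim uses the following lemma, which is also proved in
Appendix~\ref{a:approx}.

\begin{lemma}\label{l:units}
With the notation of Section~\ref{s:monotone}, there are a cosine unit and a
number $R$, depending only on $d,M,\omega,\epsilon$, whose class
$(\Lambda+1,2\alpha,R)$-realizes the warm-up curriculum of every $M$-Lipschitz
$\omega$-nonreversing target.
\end{lemma}

With $\lambda=\alpha^2/R$, the first claim gives
$\|h-f_1\|_P^2\le10e^{2\Lambda+5}\alpha^2\le\epsilon/2$, and \eqref{e:final}
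completes the proof. \qed

\section{Failure}\label{s:failure}

We now show that the requirement $\omega>0$ cannot be removed from
Theorems~\ref{t:monotone} and~\ref{t:decay}. The argument is a nonlinear
version of the symmetry obstruction of \cite{BHL}. Let
$J=\mathrm{diag}(-1,1,\dots,1)$. Call $(\cH,\cC)$ \emph{symmetric} if
$J\Omega=\Omega$ and $u\mapsto J\circ u\circ J$ is an isometry of $\cH$ that
maps $\cC$ onto itself. We allow $\cC=\cH$. The linear and cosine classes of
Section~\ref{s:monotone} are symmetric.

\begin{theorem}\label{t:failure}
Let $(\cH,\cC)$ be symmetric, and let $JX$ have the same law as $X$. Suppose
that $f\circ J=J\circ f$ and that $x_1f(x)_1\le0$ for all $x\in\cX$. Run the
update of Section~\ref{s:procedure} from $v=0$ with exact gradients, using any
sequence of step sizes, penalty weights, gains and labels
$(1-\tau_t)X+\tau_tY$. Then every iterate with $s\,\Lip(v_i)<L$ for all $i$
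has excess loss at least $\frac12\E[f(X)_1^2]$.
\end{theorem}

\begin{proof}
Each objective is unchanged when every $v_i$ is replaced by
$J\circ v_i\circ J$. This isometry also commutes with $\Pi$ and fixes the
initial blocks. By induction, $v_i=J\circ v_i\circ J$ at every step. Hence
\[
|v_i(z)_1|=\tfrac12|v_i(z)_1-v_i(Jz)_1|\le\Lip(v_i)\,|z_1| ,
\]
where the subscript $1$ denotes the first coordinate. So no layer changes the
sign of that coordinate, and $h(x)_1f(x)_1\le0$. It follows that
$|h(x)-f(x)|\ge|f(x)_1|$.
\end{proof}

For example, let $X$ be uniform on the unit circle. A rotation by an angle
$\vartheta\in[0,\pi)$ is $\omega$-nonreversing with
$\omega^2=\min\{1,1+\cos\vartheta\}$, so it is learned. For $\vartheta=\pi$,
Theorem~\ref{t:failure} keeps the excess loss at $1/4$ or more. This target is
learned, by Theorem~\ref{t:curriculum}, if $f_s$ is instead the rotation by
$\pi s$.

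\appendix

\section{Proof of Lemma~\ref{l:smooth}}\label{a:smooth}

Let $e_i=\|sv_i-s'v_i'\|$ and $k_i=1+\Lip(v_i)/L$, so that
$\prod_ik_i\le\kappa$. We have
\[
|z_i-z_i'|\le k_i|z_{i-1}-z_{i-1}'|+e_i/L ,
\]
and hence $|z_i-z_i'|\le\kappa\Delta$ for all $i$. It follows that
$|p_L-p_L'|\le(1+\kappa)\Delta$ and, using \eqref{e:p}, that
\[
|p_{i-1}-p_{i-1}'|\le k_i|p_i-p_i'|+\frac{2B\kappa}L\,(e_i+B\kappa\Delta).
\]
Therefore
\[
|p_i-p_i'|\le\kappa\big(1+\kappa+2B\kappa(1+B\kappa)\big)\Delta\le6B^2\kappa^3\Delta .
\]
For $\|u\|\le1$, this gives
\[
|(g_i-g_i')(u)|\le\E|p_i-p_i'|+\E\big[|p_i'|\,|z_{i-1}-z_{i-1}'|\big]
\le(6B^2\kappa^3+2B\kappa^2)\Delta\le\beta\Delta .
\]

For \eqref{e:smooth}, let $\delta=\frac1L\sum_i\|v_i'-v_i\|$. For
$a\in[0,1]$, the point $v+a(v'-v)$ is $\kappa$-stable. By the first claim, the
derivative of $\ell(s,v+a(v'-v),y)$ with respect to $a$ is at most
$-\frac sL\sum_ig_i(v_i'-v_i)+s\beta a\delta^2$. Integrate over $a$, and use
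$\delta^2\le\frac1L\sum_i\|v_i'-v_i\|^2$. \qed

\section{Proofs of Lemmas~\ref{l:cosine} and~\ref{l:units}}\label{a:approx}

\begin{proof}[Proof of Lemma~\ref{l:cosine}]
There are at most $(2N)^d$ frequencies, and each has $|k|^2\le dN^2$. So
$\|u\|\le dN^2\sum_k|\hat u_k|\le\|u\|_{\cH_N}$, by the Cauchy--Schwarz
inequality and Parseval's identity.

Let $\tilde\zeta(z)=\zeta(\arcsin\sin z_1,\dots,\arcsin\sin z_d)$. This map is
$2\pi$-periodic in each coordinate, $\Lambda$-Lipschitz and bounded by
$\Lambda$, and it agrees with $\zeta$ on the unit ball. Let
$\xi(z)=\E\,\tilde\zeta(z+U)$, where the coordinates of $U$ are independent,
with the Fej\'er density
\[
\frac{\sin^2(Nu/2)}{2\pi N\sin^2(u/2)}\le\frac\pi{2Nu^2},\qquad|u|\le\pi .
\]
Then $\xi$ lies in $\cH_N$, is $\Lambda$-Lipschitz and is bounded by
$\Lambda$. Since $\E|U|^2\le\pi^2d/N$, we have
$|\xi-\tilde\zeta|\le\pi\Lambda\sqrt{d/N}\le\alpha$.
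\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:units}]
Let $W=4(2N)^d\Lambda$ and $D=2d+1$. Define
\[
\phi_\theta(z)=a\cos(k\cdot z+b),\qquad(a,k,b)=W\tanh\theta\in\R^d\times\R^d\times\R ,
\]
with $\tanh$ applied to each coordinate. The unit is odd in $a$, so
$\int\phi_\theta\,d\gamma=0$. Since $|\phi_\theta|\le W\sqrt d$, all states
lie in the open ball $\Omega$ of radius $2+W\sqrt d$. On this ball, the unit
satisfies the required bounds for some $B\ge\Lambda+1$ that depends only on
$W$ and $d$.

Apply Lemma~\ref{l:cosine} to the field $\zeta_s$ of Lemma~\ref{l:velocity}.
The result is
\[
\xi(z)=\sum_k\Big(\mathrm{Re}\,\hat\xi_k\,\cos(k\cdot z)+\mathrm{Im}\,\hat\xi_k\,\cos(k\cdot z+\pi/2)\Big),
\qquad|\hat\xi_k|\le\Lambda .
\]
This is the average of at most $2(2N)^d$ units $\phi_{\theta_j}$ whose weights
are at most $W/2$ in absolute value, so that $\|\theta_j\|_\infty\le1$.

Replace each $\theta_j$ by the Gaussian $\mathcal N(\theta_j,\sigma^2I)$, with
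$\sigma=\alpha/(B\sqrt D)$, and let $\xi_s$ be the uniform mixture of these
distributions. The map that it computes is within $B\sigma\sqrt D=\alpha\le1$
of $\xi$ in $V$. It is therefore $(\Lambda+1)$-Lipschitz on $\Omega$, and
within $2\alpha$ of $\zeta_s$ on the unit ball. By convexity,
\[
\KL(\xi_s\|\gamma)\le\max_j\KL\big(\mathcal N(\theta_j,\sigma^2I)\,\|\,\gamma\big)
\le D\big(1+\ln(1/\sigma)\big).
\]
So we can take $R=B^2D(1+\ln(1/\sigma))$.
\end{proof}

\end{document}
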